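# A Sign Argument for the Sub-Additive Approach to the Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Migot, Abdallah and Haddou reformulate the non-linear complementarity problem (NCP) by means of a merit function built from a concave function $\theta$. We give a short, self-contained proof that a KKT point of their program solves the NCP, provided that the Jacobian at this point is a P matrix and $\theta'(2s)<\theta'(s)$ for all $s>0$. Neither strict complementarity nor the existence of a solution is assumed. The original proof uses both of our hypotheses, but the original statement asks only for a P function and a concave $\theta$. We show that this literal statement is false, even for a concave P function and a strictly concave $\theta$. For a continuous P function, under the same condition on $\theta$, we prove that every local minimum is still a solution.

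**Keywords:** complementarity problem - merit function - P matrix - stationary point

**AMS Subject Classification:** 90C33 – 90C30 – 90C26

## 1 Introduction

Given $F:\mathbb{R}^n\to\mathbb{R}^n$, the non-linear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1}$$

General references are the monographs [1, 4].

Merit function methods replace (1) by an optimization problem, which is usually non-convex. Since local algorithms return stationary points, one needs to know when such points solve (1). For $F(x)=Mx+q$ and the objective $x^TF(x)$, Cottle, Pang and Venkateswaran [2] showed that this holds for every $q$ exactly when $M$ is row sufficient. Results of the same kind for the Fischer–Burmeister merit function are given in [3, 5].

Migot, Abdallah and Haddou [10] consider the program

$$\min_{x\in\mathbb{R}^n}\ \Theta(x):=\sum_{i=1}^n\big[\theta(x_i)+\theta(F_i(x))-\theta(x_i+F_i(x))\big]\quad\text{s.t. } x\ge0,\ F(x)\ge0, \tag{P}$$

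where $\theta$ is concave. Their main result, [10, Theorem 3.1], asserts that if $F$ is a continuously differentiable P function and (1) is solvable, then every KKT point of (P) with $x+F(x)>0$ solves (1). They ask whether this last condition, strict complementarity, can be removed.

Their proof is the only one known to us. It splits the indices into three classes, inverts a block of the Jacobian to eliminate a multiplier, and studies a Schur complement. It uses two properties that do not follow from the stated hypotheses: the Jacobian is a P matrix, and $\theta'$ is strictly decreasing. **As literally stated, the theorem is false**, as Examples 3.1–3.3 show.

We therefore prove the theorem under the hypotheses on which its proof relies, in a weakened form. The Jacobian has to be a P matrix only at the point considered, and $\theta$ has only to satisfy $\theta'(2s)<\theta'(s)$ for $s>0$, a condition that is also necessary. Strict complementarity and solvability are dropped, so the question of [10] has a positive answer in this setting. For affine $F$, the P function and P matrix properties coincide [6], and the hypothesis on $F$ is unchanged.

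The proof consists of one componentwise identity and the fact that a P matrix reverses the sign of no non-zero vector. The latter is due to Fiedler and Pták [6] and to Gale and Nikaido [7], and we include its short proof. Multiplying the KKT equation componentwise is the device used in [2] for the objective $x^TF(x)$. Our contribution to the argument is the observation that the cross terms also vanish for $\Theta$.

Section 2 computes the derivatives of the merit function. Section 3 contains the proof, followed by the counter-examples. Section 4, which is not needed for the proof, describes what remains true without a P matrix Jacobian.

## 2 The Sub-Additive Merit Function

As in [10], let $\theta:[0,\infty)\to[0,1)$ be non-decreasing, concave and continuously differentiable, with $\theta(0)=0$. We use the condition

$$\theta'(2s)<\theta'(s)\quad\text{for all } s>0. \tag{H}$$

Every strictly concave $\theta$ satisfies (H). Examples are $s/(s+r)$ and $1-e^{-s/r}$ with $r>0$.

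Let $x$ be a feasible point of (P) at which $F$ is differentiable, and let $M=\nabla F(x)$ be the Jacobian, with entries $\partial F_i/\partial x_j$. The chain rule gives $\nabla\Theta(x)=a+M^Tb$, where

$$a_i:=\theta'(x_i)-\theta'(x_i+F_i(x)),\qquad b_i:=\theta'(F_i(x))-\theta'(x_i+F_i(x)). \tag{2}$$

By concavity, $a\ge0$ and $b\ge0$. The feasible point $x$ is a *KKT point*, or stationary point, of (P) if there are $\lambda,\mu\in\mathbb{R}^n_+$ such that

$$(a-\mu)+M^T(b-\lambda)=0,\qquad \lambda_iF_i(x)=\mu_ix_i=0\quad\text{for all } i. \tag{3}$$

## 3 Stationary Points of the Sub-Additive Reformulation

We first recall the matrix property that we need. We then prove the theorem and examine its hypotheses.

### 3.1 P Matrices and P Functions

**Definition 3.1.** A square matrix is a *P matrix* if its principal minors are all positive, and a *$P_0$ matrix* if they are all non-negative. The map $F$ is a *P function* if for all $x\neq y$ there is an index $i$ with $(x_i-y_i)(F_i(x)-F_i(y))>0$.

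**Lemma 3.1** ([6, 7]). *Let $M$ be a P matrix. If $u+M^Tv=0$ and $u_iv_i\ge0$ for all $i$, then $u=v=0$.*

*Proof.* Suppose that $S:=\{i\mid v_i\ne0\}$ is non-empty. Let $D$ be the diagonal matrix with entries $d_i:=u_i/v_i\ge0$ for $i\in S$. Then $(M_{SS}+D)^Tv_S=0$, so $M_{SS}+D$ is singular. On the other hand, multilinearity of the determinant gives

$$\det(M_{SS}+D)=\sum_{R\subseteq S}\det(M_{RR})\prod_{i\in S\setminus R}d_i, \tag{4}$$

where empty determinants and products equal $1$. All terms are non-negative and the term $R=S$ is positive, a contradiction. Hence $v=0$, and so $u=0$. □

### 3.2 Sufficiency of the KKT Conditions

**Theorem 3.1.** *Assume (H). If $x$ is a KKT point of (P) and $\nabla F(x)$ is a P matrix, then $x$ solves (1).*

*Proof.* If $\lambda_i>0$, then $F_i(x)=0$, so $a_i=0$ by (2). If $\mu_i>0$, then $x_i=0$, so $b_i=0$. Thus $a_i\lambda_i=b_i\mu_i=0$, and

$$(a_i-\mu_i)(b_i-\lambda_i)=a_ib_i+\lambda_i\mu_i\ge0\quad\text{for all } i. \tag{5}$$

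By (3) and Lemma 3.1, $a=\mu$ and $b=\lambda$.

Suppose that $s:=\min(x_i,F_i(x))>0$ for some $i$. Then $\lambda_i=\mu_i=0$ and $x_i+F_i(x)\ge 2s$, so

$$0=\max(a_i,b_i)=\theta'(s)-\theta'(x_i+F_i(x))\ge\theta'(s)-\theta'(2s)>0.$$

This contradiction shows that $x$ solves (1). □

### 3.3 Counter-Examples

The first two examples show that the hypothesis on the Jacobian cannot be replaced by the P function property. They apply to every $\theta$ satisfying (H). Set

$$\beta:=\theta'(0)-\theta'(1),\qquad \gamma:=\theta'(1)-\theta'(2).$$

Both numbers are positive, by concavity and (H) at $s=1/2$ and $s=1$. We write $\Delta$ for the difference of a quantity between two points.

**Example 3.1.** Let

$$F(x)=\big((x_1-1)^3+x_2-1,\ x_2\big).$$

If $\Delta x_2\ne0$, then $\Delta x_2\Delta F_2>0$. If $\Delta x_2=0$ and $\Delta x_1\neq0$, then $\Delta x_1\Delta F_1>0$. So $F$ is a P function, and $(2,0)$ solves (1).

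At $x=(1,1)$ we have $F(x)=(0,1)$. This point is feasible and strictly complementary, and it is not a solution. Here

$$M=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad a=(0,\gamma),\qquad b=(\beta,\gamma).$$

With $\mu=0$ and $\lambda=(\beta+2\gamma,0)$ we obtain $M^T(b-\lambda)=(0,-\gamma)=-a$. Hence $x$ is a KKT point.

The algorithmic results of [10] for P functions also assume that $F$ is concave. This does not repair the statement.

**Example 3.2.** Let $f(t)=1-e^{-t}$, $g(t)=t-t^2/2$ and $\kappa=2\gamma/\beta$, and define

$$F(x)=\begin{pmatrix}f(x_1-1)+x_2-1+\kappa(x_3-1)\\ g(x_1-1)+x_2-1\\ x_3\end{pmatrix}.$$

Each component is smooth and concave. The function $f$ is strictly increasing. So is $f-g$, because its derivative $e^{-t}-1+t$ is positive for $t\neq0$.

To see that $F$ is a P function, suppose that $\Delta x_i\Delta F_i\le0$ for all $i$. Then $\Delta x_3=0$. If $\Delta x_1\neq0$, order the two points so that $\Delta x_1>0$. Then $\Delta F_1\le0$, which forces $\Delta x_2<0$ and hence $\Delta F_2\ge0$. This gives $\Delta(F_1-F_2)\le0$, although $f-g$ is strictly increasing. Therefore $\Delta x_1=0$. Now $\Delta F_2=\Delta x_2$, so $\Delta x_2=0$ and the two points coincide.

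Problem (1) is solvable. Indeed, $f-g$ vanishes at $0$ and tends to $+\infty$, so $f(t)-g(t)=\kappa$ for some $t>0$. The point $(1+t,\,1-g(t),\,0)$ is non-negative because $g\le1/2$, and $F$ vanishes there.

At $x=(1,1,1)$ we have $F(x)=(0,0,1)$ and

$$M=\begin{pmatrix}1&1&\kappa\\1&1&0\\0&0&1\end{pmatrix},\qquad a=(0,0,\gamma),\qquad b=(\beta,\beta,\gamma).$$

With $\mu=0$ and $\lambda=(2\beta,0,0)$ we obtain $M^T(b-\lambda)=(0,0,\gamma-\kappa\beta)=-a$. Thus $x$ is a strictly complementary KKT point that does not solve (1).

The last example shows that Theorem 3.1 covers every $\theta$ for which its conclusion can hold in general.

**Example 3.3.** Suppose that (H) fails, as it does when $\theta$ is eventually constant. By concavity, $\theta'(s)=\theta'(2s)$ for some $s>0$. Take $n=1$ and $F(x)=x$, so that the Jacobian is a P matrix and $0$ solves (1). At $x=s$ we have $a=b=0$. This is a strictly complementary KKT point, with zero multipliers, and it is not a solution.

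## 4 Weaker Assumptions on the Complementarity Problem

We give two complements to Theorem 3.1, one for stationary points and one for local minima.

### 4.1 Stationary Points

A matrix $M$ is *row sufficient* [2] if, whenever $v_i(M^Tv)_i\le0$ for all $i$, all these products are zero. This holds if $v^TMv\ge0$ for all $v$. In particular, it holds for the Jacobian of a map that is monotone in the usual sense.

**Proposition 4.1.** *Let $\theta$ be strictly concave and let $x$ be a KKT point of (P). Set $M=\nabla F(x)$ and $I=\{i\mid F_i(x)=0\}$. Then $x$ solves (1) in each of the following cases:*

1. *$M$ is row sufficient;*
2. *$M$ is a $P_0$ matrix, $x+F(x)>0$ and $\det M_{II}\ne0$.*

*Proof.* Let $K=\{i\mid x_i>0,\ F_i(x)>0\}$. We must show that $K$ is empty. Put $u=a-\mu$ and $v=b-\lambda$. For $i\in K$, strict concavity gives $u_i=a_i>0$ and $v_i=b_i>0$.

The identity (5) holds at every KKT point. In the first case, (3), (5) and row sufficiency give $u_iv_i=0$ for all $i$, so $K$ is empty.

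In the second case, let $S=I\cup K$. For $i\notin S$ we have $x_i=0<F_i(x)$, so $v_i=0$. For $i\in I$ we have $F_i(x)=0<x_i$, so $u_i=0$. Hence $(M_{SS}+D)^Tv_S=0$, where $D$ is diagonal with $d_i=0$ on $I$ and $d_i=a_i/b_i>0$ on $K$. In (4), all terms are non-negative and the term $R=I$ is positive. Thus $v_S=0$, and $K$ is empty. □

The Jacobian of a continuously differentiable P function is a $P_0$ matrix [11]. For strictly concave $\theta$, the literal statement of [10, Theorem 3.1] can therefore fail only where the block $M_{II}$ inverted in its proof is singular.

The first case may seem to conflict with [10, Example 3.1], whose matrix is row sufficient. However, at the point proposed there, the first row of (3) reads $\theta'(2)-\theta'(3)=0$. That point is not stationary when $\theta$ is strictly concave.

### 4.2 Local Minima

For local minima, the P function property is enough and $F$ need not be differentiable. The idea of studying the componentwise complementarity map as a homeomorphism goes back to Kojima, Mizuno and Noma [9], who treat the products $x_iF_i(x)$ for uniform P functions; see also [8]. We use Brouwer's invariance of domain theorem: a continuous injective map from $\mathbb{R}^n$ to $\mathbb{R}^n$ sends open sets to open sets.

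**Theorem 4.1.** *Assume (H), and let $F:\mathbb{R}^n\to\mathbb{R}^n$ be a continuous P function. Then every local minimum of (P) solves (1).*

*Proof.* Define

$$\psi(s,t):=\begin{cases}\theta(s)+\theta(t)-\theta(s+t)&\text{if } s,t\ge0,\\ \min(s,t)&\text{otherwise.}\end{cases}$$

Both expressions vanish on the boundary of $\mathbb{R}^2_+$, so $\psi$ is continuous. For $s,t>0$, its partial derivatives are non-negative, and the larger one is at least $\theta'(m)-\theta'(2m)>0$, where $m=\min(s,t)$. Integration along a segment gives, for points of $\mathbb{R}^2_+$,

$$s<s'\ \text{ and }\ t<t'\quad\Longrightarrow\quad\psi(s,t)<\psi(s',t'). \tag{6}$$

In particular, $\psi$ is positive in the interior of $\mathbb{R}^2_+$. Outside $\mathbb{R}^2_+$ it is negative and equal to $\min(s,t)$. Consequently (6) holds on all of $\mathbb{R}^2$.

Let $G_i(z):=\psi(z_i,F_i(z))$. A point $z$ is feasible exactly when $G(z)\ge0$, and then $\Theta(z)=\sum_iG_i(z)$. By (6) and the P function property, $G$ is injective. It is also continuous, and hence open.

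Let $x$ minimize $\Theta$ over the feasible points of an open neighbourhood $U$ of $x$. For small $\varepsilon\in(0,1)$ there is $z\in U$ with $G(z)=(1-\varepsilon)G(x)$. This point is feasible, so

$$0\le\Theta(x)\le\Theta(z)=(1-\varepsilon)\Theta(x).$$

Therefore $\Theta(x)=0$ and $G(x)=0$, which means that $x$ solves (1). □

## 5 Conclusion

Under (H), a KKT point of the sub-additive reformulation with a P matrix Jacobian solves the NCP. This follows from the identity (5) and a determinant expansion, and it does not require strict complementarity. Condition (H) is necessary. For general P functions, even concave ones, stationary points need not be solutions, but local minima are solutions whenever $F$ is continuous and (H) holds.

## References

[1] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* SIAM, 2009.

[2] R. W. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and its Applications*, 114/115:231–249, 1989.

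[3] T. De Luca, F. Facchinei, and C. Kanzow. A semismooth equation approach to the solution of nonlinear complementarity problems. *Mathematical Programming*, 75:407–439, 1996.

[4] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

[5] F. Facchinei and J. Soares. A new merit function for nonlinear complementarity problems and a related algorithm. *SIAM Journal on Optimization*, 7:225–247, 1997.

[6] M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Mathematical Journal*, 12:382–400, 1962.

[7] D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Mathematische Annalen*, 159:81–93, 1965.

[8] M. Kojima, N. Megiddo, and T. Noma. Homotopy continuation methods for nonlinear complementarity problems. *Mathematics of Operations Research*, 16:754–774, 1991.

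[9] M. Kojima, S. Mizuno, and T. Noma. A new continuation method for complementarity problems with uniform P-functions. *Mathematical Programming*, 43:107–113, 1989.

[10] T. Migot, L. Abdallah, and M. Haddou. A sub-additive DC approach to the complementarity problem. Preprint, 2017, hal-01609835. All numbering and comments above refer to the 2017 text; the proofs in later versions were not consulted.

[11] J. J. Moré and W. C. Rheinboldt. On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and its Applications*, 6:45–68, 1973.
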